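\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Recovering Geodesic Distances from Unstructured Observations\\ with an Unknown Non-Monotone Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
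\maketitle

\begin{abstract}
Let $X$ be a sample of $N$ points from an unknown closed Riemannian manifold of dimension $n\ge2$. For the pairs in some graph $G$ on $X$ we observe a noisy value of $F(d(x,y))$, where the link $F$ is unknown. For which graphs and which links can the distances be recovered? Existing results for unknown manifolds need $F$ to be monotone, and need $G$ either to contain a share of the short pairs everywhere or to join every point to a fixed set of observers.

Our first result removes both requirements. We give a polynomial-time algorithm that recovers all distances, up to scale, whenever nearby points have at least $(4\eta+\alpha+\gamma)N$ common neighbors in $G$. Here $\gamma>0$ is any constant, $\eta$ is the fraction of each point's observations that an adversary may overwrite, and $\alpha$ bounds the measure of the set from which two distinct points give nearly the same reading. The graph is otherwise arbitrary and may depend on the positions of the points. The link may be any Lipschitz function with $F'\ne0$ almost everywhere. For piecewise $C^2$ links and subgaussian noise of size $\sigma$, the error is $O((\log N/N)^{1/(4n+4)}+(\sigma\eta)^{1/8})$. The constant $4$ is optimal, so complete noiseless data with a bilipschitz link have breakdown point exactly $1/4$.

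Our second result controls $\alpha$. It can be taken arbitrarily small if $F$ is bilipschitz or if geodesics do not refocus. It can be taken less than $1$ unless the manifold is a topological sphere and $F$ is symmetric about half the diameter. Outside this one case, complete data determine the geometry with no monotonicity assumption.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $(\M,d)$ be a closed Riemannian manifold about which we know only some a priori bounds, and let $X$ be an i.i.d.\ sample from it. For certain pairs $x,y\in X$, a sensor reports a number $d'(x,y)$ with expectation $F(d(x,y))$. The function $F$, called the link, is unknown. Fefferman, Marty and Ren \cite{FMR} showed that the sensor can be calibrated from its own readings when $F$ is increasing and bilipschitz. They also formulated the general problem of deciding which sets of observed pairs allow the distances to be recovered.

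Two kinds of observation pattern have been studied. In manifold learning and latent-space graph models, all pairs are observed, or pairs go missing at random in such a way that a share of the short ones survives everywhere \cite{FILN,HJM24,HJM25,HJM26a,HJM26b,FMR}. In geometric inverse problems, a fixed family of observers sees every point \cite{KKL,Iva,FILLN,FMR}. In all of these works the link is monotone. Other links have been treated when the latent space is known to be a sphere and the kernel satisfies spectral conditions \cite{AD,EMP}.

Measurements need not have this structure. A seismic event is recorded by a set of stations that depends on its location, and none of them need be nearby. Some arrivals are attributed to the wrong event. A sensor working at one frequency sees a phase, and so reports an oscillating function of the distance.

In this paper we show that one counting condition suffices in all of these situations: \emph{nearby points should have enough common neighbors}. We do not need any short distance to be observed, any observer to see every point, or larger readings to indicate larger distances.

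\subsection{Results and Interpretation}

Let $\M$ be closed and connected, of dimension $n\ge2$. Let $X$ be an $N$-point i.i.d.\ sample from a probability measure $\mu$ on $\M$, and write
\[
W(x,y)=F(d(x,y)).
\]
The observed pairs form a graph $G$ on $X$, which may depend on $X$ in any way. The set of neighbors of $x$ is $\Gamma(x)$. By a \emph{modulus} we mean a continuous, increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(s)\ge s$. We make the following assumptions.

\begin{enumerate}[label=(A\arabic*)]
\item $\diam\M=1$, $|\mathrm{Sec}_\M|\le\Lambda$, $\mathrm{inj}(\M)\ge1/\Lambda$, and $1/\Lambda\le d\mu/d\mathrm{vol}\le\Lambda$.
\item $F:[0,1]\to[-\Lambda,\Lambda]$ is $\Lambda$-Lipschitz. There are a modulus $\omega$ and, for each $a>0$, a number $A(a)$ and a set $J_a\subset[0,1]$ of length at least $1-a$, such that for $t\in J_a$ and $t'\in[0,1]$,
\[
|F'(t)|\ge 1/A(a),\qquad |F(t')-F(t)-F'(t)(t'-t)|\le A(a)\,|t'-t|\,\omega(|t'-t|).
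\]
\item For all $x\ne x'$ in $\M$, $\ \mu\{y:|W(x,y)-W(x',y)|<s_0\,d(x,x')\}\le\alpha$.
\end{enumerate}
\begin{enumerate}[label=(B\arabic*)]
\item If $x,x'\in X$ and $d(x,x')\le r_0$, then $|\Gamma(x)\cap\Gamma(x')|\ge(4\eta+\alpha+\gamma)N$.
\item Given $X$ and $G$, the noise variables $\xi(x,y)$ attached to the edges are independent and centered, with subgaussian norm at most $\sigma\le\Lambda$.
\item We observe $d'(x,y)=W(x,y)+\xi(x,y)$ on the edges of $G$, except on an unknown subgraph of maximum degree at most $\eta N$. That subgraph and the values on it are chosen by an adversary who knows everything, including the noise.
\end{enumerate}

We call $n,\Lambda,A,\omega$ and $s_0,r_0,\gamma\in(0,1]$ the \emph{parameters}. The algorithm is given the parameters and the bounds $\alpha,\eta,\sigma$, but not $\M$, $\mu$ or $F$. As in \cite{FMR}, fixing the diameter removes a scaling ambiguity that the data cannot resolve.

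\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and (B1)--(B3). There are $K,h_0>0$, depending only on the parameters, with the following property. Let $0<h\le h_0$ and $0<\theta<1$, and put $\eps=\omega(h)$ and $\delta=h\eps$. If $\sigma\eta\le\delta^4$ and
\[
N\ge K\delta^{-2n-2}\log\frac1{\delta\theta},
\]
then with probability at least $1-\theta$ we can recover $d(x,y)$ for all $x,y\in X$ up to additive error $O(\eps)$, in time polynomial in $N$. If $\sigma\le\delta$, then $N\ge K\delta^{-n}\log\frac1{\delta\theta}$ suffices.
\end{theorem}

The implied constant and the degree of the polynomial depend only on the parameters. If (B1) and (B3) hold only on some event, the theorem bounds by $\theta$ the probability that they hold and the algorithm fails.

\begin{remark}\label{rem:modulus}
Every Lipschitz $F$ with $F'\ne0$ almost everywhere satisfies (A2) for some modulus; see Appendix~\ref{app}. This includes all bilipschitz links. If $F$ is also piecewise $C^2$, for instance if it is nonconstant and analytic, we may take $\omega(s)=s$. Then $\delta=\eps^2$, and with probability $1-1/N$ the error is
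\[
O\big((\log N/N)^{1/(4n+4)}+(\sigma\eta)^{1/8}\big).
\]
Some dependence on $\sigma\eta$ is unavoidable (Remark~\ref{rem:limits}).
\end{remark}

Our second result shows that (A3) is a mild condition. Call $\M$ \emph{non-focusing} if, for all $x\ne x'$, the unit vectors at $x$ whose geodesics pass through $x'$ form a null set. Every manifold without conjugate points is non-focusing, since that set is then countable.

\begin{theorem}[Admissible links]\label{thm:links}
Assume (A1) and (A2).
\begin{enumerate}[(a)]
\item If $F$ is bilipschitz, then (A3) holds for every $\alpha>0$, with $s_0$ depending only on $\alpha,n,\Lambda$ and the bilipschitz constant.
\item If $\M$ is non-focusing, then (A3) holds for every $\alpha>0$, with some $s_0>0$.
\item Condition (A3) holds for some $\alpha<1$ and $s_0>0$, unless $\M$ is homeomorphic to a sphere and $F(t)=F(1-t)$ for all $t$.
\end{enumerate}
\end{theorem}

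Here are four consequences. In the last three, we assume that (a) or (b) applies.

\emph{Arbitrary links.} Suppose that all pairs are observed and $\eta=0$. Then (B1) only asks that $\alpha<1$. So the distances can be recovered through any Lipschitz link with $F'\neq0$ almost everywhere, outside the exceptional case in (c). This covers dense random geometric graphs with such connection probabilities. The exception is real: if $F(t)=F(1-t)$, the round sphere with link $F$ and the round projective space with link $F(t/2)$ produce identically distributed data.

\emph{Observer regions.} Let $U\subset\M$ have positive measure, and observe the pairs with at least one end in $U$. Any two points have about $\mu(U)N$ common neighbors, so Theorem~\ref{thm:main} applies without visibility assumptions. Taking $U$ to be a ball answers the second open question of \cite{FMR}, which asks for a noisy version of the setting of \cite{FILLN}.

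\emph{Missing data.} Suppose that pairs at distance at most $2r_0$ are observed independently, with probability bounded below. Then (B1) holds with high probability for $\eta=0$ and small $\alpha,\gamma$. Hence, on manifolds, condition (C1) of \cite{FMR} on the missingness probabilities can be dropped. We could also observe only the pairs whose distance lies in a fixed narrow window, such as $[0.40,0.41]$.

\emph{Adversarial data.} Suppose that an adversary erases a fraction $\rho$, and overwrites a fraction $\eta$, of the noiseless observations at each point. The error tends to zero provided that $\rho+2\eta<1/2$.

\medskip
The constant $4$ in (B1) cannot be lowered. Nor can common neighbors be replaced by connectivity and large degrees, even in the absence of corruption.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\ge2$, $\gamma>0$, $\eta\ge0$ and $p\in[0,1]$, with $p<4\eta$ or $p=0$. There are two flat $n$-manifolds of diameter $1$, one orientable and one not, with linear links and coupled uniform samples, for which the following holds with probability tending to $1$. A single data set satisfies (B3) with $\sigma=0$ for both. Its graph is connected, all degrees are at least $(\frac12-\gamma)N$, and any two points have at least $(p-\gamma)N$ common neighbors. If $p=1$, the graph is complete. The two distance matrices differ in some entry by at least a positive constant.
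\end{theorem}

Comparing two manifolds that explain the same data gives a rigidity statement.

\begin{corollary}\label{cor:rigid}
Let $\M_1,\M_2$ be closed connected Riemannian $n$-manifolds, $n\ge2$, with probability measures $\mu_1,\mu_2$ whose densities are bounded above and away from zero. Let $\Phi:\M_1\to\M_2$ be measurable, with $\Phi_*\mu_1=\mu_2$. Suppose that for some $\gamma>0$ and almost every $x$,
\[
\mu_1\{y:d_2(\Phi x,\Phi y)=d_1(x,y)\}\ge\tfrac12+\gamma.
\]
Then $\Phi$ agrees almost everywhere with an isometry. The number $\frac12$ cannot be lowered.
\end{corollary}

\subsection{Methods and Intuition}

\subsubsection{Clusters by Majority}
Suppose first that the noise is small. If $x$ and $x'$ are close, their readings nearly agree at all but $2\eta N$ of their common neighbors. If they are far apart, their readings nearly agree at no more than about $(2\eta+\alpha)N$ points. Condition (B1) separates these two cases, and so provides a cluster of radius about $h$ around each point.

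\subsubsection{Charts from a Corrupted Affine Matrix}
On a cluster, the function $W(\cdot,y)$ is almost affine in normal coordinates for most $y$. The rows of the data indexed by the cluster thus form a matrix of approximate rank $n+1$, with entries missing and overwritten. We guess the affine functions of a bounded number of columns, and use them to place the rows. The main point is that a guess can be certified. We give a test, computable from the data, which accepts only placements that are affine images of the true one.

\subsubsection{Calibration without Rulers}
The rulers of \cite{FMR} are built by deciding which of two distances is larger, and our data do not allow this. We use instead the eikonal equation at both ends of a geodesic:
\begin{equation}\label{eq:eikonal}
|\nabla_xW(x,y)|=|F'(d(x,y))|=|\nabla_yW(x,y)|.
\end{equation}
By the first equality, the gradients at $x$ that belong to a given reading lie on a bounded number of concentric homothetic ellipsoids. An ellipsoid is determined by any positive fraction of its surface. This gives the metric at $x$ up to a factor. By the second equality, each correct observation gives the ratio of the factors at its two ends. A vote over common neighbors then compares the factors at points a fixed distance apart, so errors accumulate over only boundedly many steps. The link itself is never inverted.

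\subsubsection{Dealing with Large Noise}
Large noise must be averaged over clusters, but the adversary can make the clusters depend on the noise. We therefore find them using coarse weights that depend stably on the data. These weights are close to weights determined by $X$ and $G$ alone, to which concentration inequalities apply.

\subsection{Comparison with Previous Methods}

Table~\ref{tab} lists the closest results for unknown manifolds.

\begin{table}[h]
\centering\small
\begin{tabularx}{\textwidth}{l X X l l}
\toprule
Paper & Link & Observed pairs & Outliers & Samples\\
\midrule
\cite{FILN} & Identity & Missing at random & None & $\eps^{-2n}$\\
\cite{FILLN} & Identity & Observers in a ball & None & (deterministic)\\
\cite{HJM25} & Known, monotone & All & None & $\eps^{-n-2}$\\
\cite{FMR} & Unknown, monotone & Missing at random, or observers with visibility & None & $\eps^{-2n-2}$\\
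\cite{HJM26a} & Unknown, monotone & All, or uniformly thinned & None & $\eps^{-(n+5)/2}$\\
This paper & Unknown, need not be monotone & Any graph with (B1) & As in (B1) & $\eps^{-4n-4}$\\
\bottomrule
\end{tabularx}
\caption{Sample sizes for error $\eps$ with dense data, up to logarithms. The last row assumes $\omega(s)=s$ and $\sigma\eta\le\eps^8$.}\label{tab}
\end{table}

The gain is in the range of problems that can be solved. Where the earlier statistical results apply, they need fewer samples. Moreover, \cite{FMR,HJM26b} treat spaces that are not manifolds, and \cite{FMR} allows observer sets of measure zero. Outliers in distance matrices have been studied for Euclidean configurations, where the squared distance matrix has low rank globally; see \cite{DW,KTC}. Euclidean maps that preserve almost all distances are considered in \cite{ZG}.

Several of our ingredients come from earlier work. Averaging over clusters is used in \cite{FILN,HJM24,FMR}. The observation that coarse clusters yield a proximity sensor at much finer scales is due to Huang, Jiradilok and Mossel \cite{HJM25,HJM26a}. For $F=\mathrm{Id}$, reading the metric from gradients of distance functions is classical \cite{KKL} and is made quantitative in \cite{FILLN}. Our linearization rests on an estimate of Ivanov \cite{Iva}. Guessing a small sample exhaustively comes from \cite{AKK}, fitting by consensus from \cite{FB}, and the final shortest-path step from \cite{TSL}. The use of common neighbors to repair corrupted ratios is related to robust group synchronization \cite{LS}.

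\subsection{Outline of Paper}
Section~\ref{sec:prelim} collects geometric and sampling facts. Section~\ref{sec:det} solves the problem for small deterministic errors and outliers. Section~\ref{sec:noise} reduces Theorem~\ref{thm:main} to that case. Section~\ref{sec:links} proves the remaining results, and Section~\ref{sec:disc} lists open questions. Two routine proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\eps=\omega(h)$ and $\delta=h\eps$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive constants depending only on the parameters and on any subscripts. Numbered constants are fixed in order of appearance, and $h_0$ is chosen last. Balls are closed. Concavity gives $\omega(Ch)\le C\eps$ for $C\ge1$.

\subsection{Geometry}

For $y\ne x$ outside the cut locus of $x$, write $y=\exp_x(te)$, with $t=d(x,y)$ and $e=e_x(y)$ a unit vector. By (A1) and volume comparison,
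\begin{equation}\label{eq:polar}
d\mu(y)\le C\,dt\,de,\qquad cr^n\le\mu(B(x,r))\le Cr^n\quad(0<r\le1).
\end{equation}
We use two estimates from \cite[Corollary 3.2 and Lemma 2.6]{Iva}. First, suppose that $d(x,y)\ge a$ and that the minimizing geodesic from $x$ to $y$ remains minimizing for a further length $a$. Then
\begin{equation}\label{eq:ivanov}
\big|d(\exp_xu,y)-d(x,y)+\ip{e_x(y)}{u}\big|\le C|u|^2/a\qquad(|u|\le1/\Lambda).
\end{equation}
Second, if minimizing geodesics from $y$ to $x$ and to $x'$ make an angle $\varphi$ at $y$, then
\begin{equation}\label{eq:hinge}
d(x,x')\le C\varphi+|d(x,y)-d(x',y)|.
\end{equation}
Adding the expansions in (A2) at $t$ and at $t'$ gives
\begin{equation}\label{eq:Fprime}
|F'(t)-F'(t')|\le2A(a)\,\omega(|t-t'|)\qquad(t,t'\in J_a).
\end{equation}

\begin{definition}
A point $y=\exp_x(te)$ is \emph{$a$-regular for $x$} if $t\ge a$, $t\in J_a$, and $s\mapsto\exp_x(se)$ is minimizing on $[0,t+a]$. We then put $p_x(y)=-F'(t)e$.
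\end{definition}

By \eqref{eq:polar}, the points that are not $a$-regular for $x$ have measure at most $Ca$.

\begin{lemma}\label{lem:lin}
Let $a$ be small in terms of $\Lambda$, let $y$ be $a$-regular for $x$, and let $t=d(x,y)$.
\begin{enumerate}[(a)]
\item $W(\exp_xu,y)=W(x,y)+\ip{p_x(y)}{u}+O_a(|u|\,\omega(|u|))$ for $|u|\le1/\Lambda$.
\item If $d(q,y)\le r\le a/4$, there is a unit vector $\zeta\in T_q\M$ such that, for $|u|\le r$,
\[
W(\exp_qu,x)=W(q,x)+F'(t)\ip{\zeta}{u}+O_a(r\,\omega(r)).
\]
\item If $y'$ is also $a$-regular for $x$, then $|p_x(y)-p_x(y')|=O_a\big(\omega(\sqrt{d(y,y')})\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:ivanov} and (A2).

For (b), let $y_-$ and $y_+$ be the points of the geodesic at distance $a$ before and after $y$. The triangle inequality gives
\[
t+a-d(y_+,\cdot)\le d(x,\cdot)\le t-a+d(y_-,\cdot).
\]
The two outer functions are smooth on $B(y,a/2)$, have unit gradients and Hessians of size $O(1/a)$ there, and agree to first order at $y$. So on $B(y,2r)$ the function $d(x,\cdot)$ is within $O_a(r^2)$ of the upper one. Expand the latter at $q$, with gradient $\zeta$, and apply (A2) at $t$.

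For (c), put $r=d(y,y')$. We may assume $\sqrt r\le1/\Lambda$. Subtracting the expansions (a) for $y$ and $y'$ gives $|\ip{p_x(y)-p_x(y')}{u}|\le2\Lambda r+O_a(|u|\omega(|u|))$. Take $|u|=\sqrt r$.
\end{proof}

\subsection{Sampling Bounds}

Let $\nu$ be the uniform probability measure on $X$. An \emph{$h$-interval} is an interval $[jh,(j+1)h)$ with $j\in\Z$. Note that $N\ge K\delta^{-b}\log\frac1{\delta\theta}$, for a fixed $b>0$, implies $N\ge K'\delta^{-b}\log(N/\theta)$, where $K'\to\infty$ as $K\to\infty$.

\begin{proposition}\label{prop:sample}
Assume (A1)--(A3), and fix finitely many values of $a$. If $N\ge K\delta^{-n}\log\frac1{\delta\theta}$, the following hold with probability at least $1-\theta/2$, with $c,C$ independent of $a$.
\begin{enumerate}[label=(S\arabic*)]
\item $cr^n\le\nu(B(z,r))\le Cr^n$ for all $z\in\M$ and $\delta\le r\le1$.
\item For all distinct $x,x'\in X$ and each of the fixed values of $a$,
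\begin{gather*}
\nu\{y\text{ not $a$-regular for }x\}\le Ca+\delta,\\
\nu\{y:|W(x,y)-W(x',y)|<s_0d(x,x')\}\le\alpha+\delta.
\end{gather*}
\item For every $x\in X$, every $h$-interval $I$, every symmetric operator $H$ on $T_x\M$, and every $s\in[\eps^2,1]$,
\[
\nu\{y:d(x,y)\in I,\ |\ip{He_x(y)}{e_x(y)}|<s\|H\|\}\le C\sqrt s\,h.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}. We use one value of $a$ in Section~\ref{sec:det} and one in Section~\ref{sec:noise}.

\section{Small Errors and Outliers}\label{sec:det}

This section proves the following deterministic statement. Constants in it may also depend on $C_0$.

\begin{theorem}\label{thm:det}
Assume (A1), (A2), (S1)--(S3) and (B1). Suppose that we are given a number $D(x,y)=D(y,x)$ for each edge of $G$. Call an edge \emph{clean} if $|D(x,y)-W(x,y)|\le C_0\delta$, and \emph{dirty} otherwise. If every point lies on at most $\eta N$ dirty edges and $h\le h_0$, then we can recover all distances in $X$ up to error $O(\eps)$, in time polynomial in $N$ and $1/h$.
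\end{theorem}

The algorithm has five steps.
\begin{enumerate}
\item Find a cluster $\C(o)$ of radius about $h$ around each $o\in X$.
\item Find normal coordinates on $\C(o)$, up to a linear map.
\item Find the metric in these coordinates, up to a factor $c_o$.
\item Find the ratios of the factors $c_o$.
\item Compute shortest paths.
\end{enumerate}

Put $k=3\Lambda/s_0$. By \eqref{eq:polar} and (S1), there is $C_1\ge1$ such that
\begin{equation}\label{eq:overlap}
\sum_{q\in P}\nu(B(q,kh))\le C_1\qquad\text{for every $h$-separated set }P\subset\M.
\end{equation}
Put $\beta=\gamma/(1000C_1)$. Fix $a$ so small that Lemma~\ref{lem:lin} applies and the first bound in (S2) is at most $\beta$. In this section, ``regular'' means $a$-regular.

\subsection{Cluster Construction}

Let $\C(o)$ be the set of $x\in X$ such that at least $(2\eta+\alpha+\gamma)N$ common neighbors $y$ of $o$ and $x$ satisfy $|D(o,y)-D(x,y)|\le2\Lambda h$.

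\begin{lemma}\label{lem:cluster}
$X\cap B(o,h)\subset\C(o)\subset B(o,kh)$.
\end{lemma}

\begin{proof}
We may assume $2C_0\delta\le\Lambda h$ and $h\le r_0$. If $d(o,x)\le h$, every common neighbor with two clean edges passes the test. There are at least $(2\eta+\alpha+\gamma)N$ of these. If $d(o,x)>kh$, a point $y$ that passes either has a dirty edge to $o$ or $x$, or satisfies $|W(o,y)-W(x,y)|\le3\Lambda h<s_0d(o,x)$. By (S2) there are at most $(2\eta+\alpha+\delta)N$ such points.
\end{proof}

For the rest of the section we use (B1) only with the lower bound $(4\eta+\gamma)N$.

\subsection{Recovering Local Charts}

\subsubsection{The Local Matrix}

Fix $o\in X$. Write $\C=\C(o)$, and let $\pi$ be the uniform probability measure on $\C$. Identify $T_o\M$ isometrically with $\R^n$, and put
\[
u_x=h^{-1}\exp_o^{-1}(x),\qquad Z(x,y)=D(x,y)/h.
\]
Thus $|u_x|\le k$. We call the points $x\in\C$ \emph{rows}, the points $y\in X$ \emph{columns}, and the edges $(x,y)$ between them \emph{entries}. A column $y$ is \emph{regular} if it is regular for $o$, and we then write $p_y=p_o(y)$ and $t_y=d(o,y)$.

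A column $y$ is \emph{flat at $o$} if there is an affine function $\ell_y$ with $|\nabla\ell_y|\le\Lambda$ and
\[
|W(x,y)/h-\ell_y(u_x)|\le C_2\eps\qquad\text{for all }x\in\C.
\]
For $C_2$ large, parts (a) and (b) of Lemma~\ref{lem:lin}, with $r=kh$, give the following.
\begin{enumerate}[label=(F\arabic*)]
\item A regular column is flat, with $\nabla\ell_y=p_y$.
\item If some $z\in\C$ is regular for $y$, then $y$ is flat, with $|\nabla\ell_y|=|F'(d(y,z))|$.
\end{enumerate}
A clean entry in a flat column satisfies $|Z(x,y)-\ell_y(u_x)|\le(C_0+C_2)\eps$. For an affine map, the notation $O(\tau)$ will refer to all of its coefficients.

\begin{lemma}\label{lem:nondeg}
\begin{enumerate}[(a)]
\item There is a constant $s_1>0$ such that, for each unit vector $w$, at most $\beta N$ regular columns have $|\ip{p_y}{w}|<s_1$.
\item Fix a constant $b>0$. If an affine function $\lambda$ satisfies $|\lambda(u_x)|\le\tau$ on a set of rows of $\pi$-measure at least $b$, then $\lambda=O_b(\tau)$.
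\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply (S3) with $H=ww^\top$, sum over the $h$-intervals, and use $|F'(t_y)|\ge1/A(a)$.

For (b), the intersection of $\{|u|\le k\}$ with a slab of width $s\in[\eps,1]$ is covered by $Cs^{1-n}$ balls of radius $s$. By (S1) it contains $u_x$ for at most $Csh^nN$ rows, while $|\C|\ge ch^nN$. Hence the slab $\{|\lambda|\le\tau\}$ has width at least $cb$. This bounds $\nabla\lambda$, and then the constant term.
\end{proof}

In particular, $\ell_y$ is unique up to $O(\eps)$. We say that a map $v:\C\to\R^n$ is a \emph{chart on $R\subset\C$} if there is an invertible affine map $T$, with $T,T^{-1}=O(1)$, such that
\[
v_x=Tu_x+O(\eps)\qquad(x\in R).
\]

\begin{proposition}\label{prop:chart}
A chart on all of $\C$ can be computed in polynomial time.
\end{proposition}

The proof occupies the rest of this subsection.

\subsubsection{Peeling Columns}

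A \emph{grid function} is an affine function with coefficients in $\eps\Z$, constant term at most $2\Lambda/h$ in absolute value, and gradient of length at most a given constant $L$. There are polynomially many of these.

Given $v:\C\to\R^n$ and a tolerance $\tau$, we \emph{peel} a column $y$ as follows. Look for a grid function $\lambda$ such that $|Z(x,y)-\lambda(v_x)|\le\tau$ for at least $\beta|\C|$ entries of the column that are still unassigned. If there is one, assign it to those entries, and repeat. The functions used form a list $\LL_y$ with at most $1/\beta$ members.

\begin{lemma}\label{lem:peel}
Let $v$ be a chart on $R$, and let $L$ and $\tau/\eps$ be sufficiently large constants. In each flat column $y$, all but $2\beta|\C|$ of the clean entries with row in $R$ are assigned a function $\lambda$ with $\lambda\circ T=\ell_y+O(\eps)$.
\end{lemma}

\begin{proof}
A grid function nearest to $\ell_y\circ T^{-1}$ fits all of these entries. So fewer than $\beta|\C|$ of them are left unassigned. The functions that are assigned to fewer than $\beta^2|\C|$ of them account for at most $\beta|\C|$ more. For any other $\lambda\in\LL_y$, apply Lemma~\ref{lem:nondeg}(b) to $\lambda\circ T-\ell_y$.
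\end{proof}

\subsubsection{Guessing}

Let $m$ be a large constant. A \emph{guess} consists of columns $y_1,\dots,y_m$ and grid functions $\lambda_1,\dots,\lambda_m$, with $L=2\Lambda$. For a row $x$, the index $i$ \emph{votes} for a point $v\in\R^n$ if $y_i\in\Gamma(x)$ and $|Z(x,y_i)-\lambda_i(v)|\le C_3\eps$. The guess places $x$ at a point $v_x\in\eps\Z^n\cap\{|v|\le k\}$ with the largest number of votes.

\begin{lemma}\label{lem:guess}
For each $x_0\in\C$, some guess satisfies $v_x=u_x+O(\eps)$ on a set $R\ni x_0$ with $\pi(R)\ge1-\beta$.
\end{lemma}

\begin{proof}
Draw the $y_i$ independently from $\nu$. When $y_i$ is regular, let $\lambda_i$ be a grid function nearest to $\ell_{y_i}$; otherwise let $\lambda_i=0$. Fix a row $x$ and a finite $s_1/(2\Lambda)$-net of the unit sphere. For $m$ large, Hoeffding's inequality shows that the following hold with probability at least $1-\beta/3$.
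\begin{itemize}
\item At least $(3\eta+\gamma-2\beta)m$ of the $y_i$ are regular and have a clean edge to $x$.
\item At most $(\eta+2\beta)m$ of them are irregular or have a dirty edge to $x$.
\item For each $w$ in the net, at most $2\beta m$ of them are regular with $|\ip{p_{y_i}}{w}|<s_1$.
\end{itemize}
For $C_3$ large, every index of the first kind votes for a grid point nearest to $u_x$. Hence $v_x$ receives at least $(\gamma-4\beta)m>2\beta m$ votes from indices of the first kind. Each such vote implies $\ip{p_{y_i}}{v_x-u_x}=O(\eps)$. By the third property, one of these indices satisfies $|\ip{p_{y_i}}{v_x-u_x}|\ge\frac12s_1|v_x-u_x|$. So $v_x=u_x+O(\eps)$.

Let $R$ be the set of rows for which the three properties hold. By Markov's inequality, $\pi(R)<1-\beta$ has probability at most $1/3$. Also $x_0\notin R$ has probability at most $\beta/3$. Some outcome avoids both.
\end{proof}

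\subsubsection{Certifying a Guess}

Given a guess, peel every column with respect to its placement $v$. Use the constants $L$ and $\tau/\eps$ that Lemma~\ref{lem:peel} requires for the placements of Lemma~\ref{lem:guess}.

Call two rows $x,x'$ \emph{compatible} if at least $(2\eta+\gamma/2)N$ of their common neighbors $y$ admit a single $\lambda\in\LL_y$ with
\begin{equation}\label{eq:compat}
|Z(x,y)-\lambda(v_x)|\le C_4\eps\quad\text{and}\quad|Z(x',y)-\lambda(v_{x'})|\le C_4\eps.
\end{equation}
Let $S$ be the set of rows that are compatible with at least three quarters of all rows. \emph{Accept} the guess if $\pi(S)\ge3/4$.

\begin{lemma}\label{lem:complete}
For $C_4$ large, the guesses of Lemma~\ref{lem:guess} are accepted, and have $R\subset S$.
\end{lemma}

\begin{proof}
Call a regular column \emph{decoded} if $\LL_y$ contains a function $\ell_y+O(\eps)$, with the constant of Lemma~\ref{lem:peel}. By that lemma, an undecoded regular column has at most $2\beta|\C|$ clean entries with row in $R$. By Markov's inequality, the rows $x'\in R$ with more than $\gamma N/4$ clean entries in such columns have measure at most $8\beta/\gamma$.

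Let $x'$ be any other row of $R$, and let $x\in R$. Since $d(x,x')\le2kh\le r_0$, at least $(2\eta+\gamma-\beta-\gamma/4)N$ decoded columns have clean entries in both rows. Each of them satisfies \eqref{eq:compat}. So $x$ is compatible with a set of measure at least $1-\beta-8\beta/\gamma\ge3/4$.
\end{proof}

The converse is the key step. It assumes nothing about where the guess came from.

\begin{lemma}\label{lem:sound}
If a guess is accepted, then $v$ is a chart on $S$.
\end{lemma}

\begin{proof}
Call a pair $(y,\lambda)$, with $y$ regular and $\lambda\in\LL_y$, a \emph{witness} for the row $x$ if
\[
|\lambda(v_x)-\ell_y(u_x)|\le(C_0+C_2+C_4)\eps.
\]
Among the columns in \eqref{eq:compat}, at most $(2\eta+\beta)N$ are irregular or have a dirty entry in one of the two rows. So compatible rows have common witnesses in at least $\gamma N/4$ different columns.

\emph{Step 1: a seed.} Let $x\in S$. Choose witnesses $(y_1,\lambda_1),\dots,(y_n,\lambda_n)$ for $x$ one at a time, so that each $p_{y_i}$ is at distance at least $s_1$ from the span of the earlier ones. By Lemma~\ref{lem:nondeg}(a), there are at least $\gamma N/8$ choices at each stage. The total number of $n$-tuples of pairs $(y,\lambda)$ is at most $(N/\beta)^n$. Hence one such tuple serves all rows of a set $R_0\subset S$ with $\pi(R_0)\ge\frac34(\beta\gamma/8)^n$.

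The matrix with rows $p_{y_i}$ has bounded inverse. Solving the $n$ witness relations for $u_x$ gives an affine map $V$ such that
\begin{equation}\label{eq:seed}
u_x=Vv_x+O(\eps)
\end{equation}
for $x\in R_0$. The linear part of $V$ is bounded because $|\nabla\lambda_i|\le L$. Its constant part is then bounded because $|u_x|,|v_x|\le k$. If the linear part has a singular value $s$, then the points $u_x$, $x\in R_0$, lie in a slab of width $O(s+\eps)$. Lemma~\ref{lem:nondeg}(b) forces $s\ge c$. So $T=V^{-1}$ exists and is $O(1)$.

\emph{Step 2: propagation.} Suppose that \eqref{eq:seed} holds on a set $R'$ with $\pi(R')\ge c$, and that $x$ is compatible with every row of $R'$. We claim that \eqref{eq:seed} holds at $x$, with a larger constant.

By averaging, at least $\gamma N/8$ columns $y$ contain a common witness for $x$ and $x'$ for at least a fraction $\gamma/8$ of the rows $x'\in R'$. Fix such a column. One $\lambda\in\LL_y$ gives a witness for $x$ and for at least a fraction $\beta\gamma/8$ of $R'$. On those rows of $R'$ we have $\lambda(Tu_{x'})-\ell_y(u_{x'})=O(\eps)$. By Lemma~\ref{lem:nondeg}(b), $\lambda\circ T=\ell_y+O(\eps)$. Evaluating at $Vv_x$ gives
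\[
\ell_y(Vv_x)=\lambda(v_x)+O(\eps)=\ell_y(u_x)+O(\eps).
\]
Thus $\ip{p_y}{Vv_x-u_x}=O(\eps)$ for more than $\beta N$ regular columns. The claim follows from Lemma~\ref{lem:nondeg}(a).

\emph{Step 3: two rounds suffice.} Let $R_1$ be the set of rows compatible with at least half of $R_0$. Since $R_0\subset S$, counting compatible pairs gives $\frac34\le\pi(R_1)+\frac12(1-\pi(R_1))$. So $\pi(R_1)\ge1/2$. By Step 2, \eqref{eq:seed} holds on $R_1$. Every $x\in S$ is compatible with a subset of $R_1$ of measure at least $1/4$. By Step 2 again, \eqref{eq:seed} holds on $S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chart}]
There are polynomially many guesses, and we test them all. Fix an accepted one, with placement $v^0$, set $S^0$ and affine map $T^0$. For each row $x_0$, choose an accepted guess $(v,S,T)$ with $x_0\in S$. It exists by Lemmas~\ref{lem:guess} and~\ref{lem:complete}.

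By linear programming, find an affine map $U=O(1)$ with $Uv_x=v^0_x+O(\eps)$ on $S\cap S^0$. By Lemma~\ref{lem:sound}, the map $T^0T^{-1}$ is feasible. Since $\pi(S\cap S^0)\ge1/2$, Lemma~\ref{lem:nondeg}(b) shows that any feasible $U$ has $UT=T^0+O(\eps)$. Hence $Uv_{x_0}=T^0u_{x_0}+O(\eps)$. We take $Uv_{x_0}$ as the position of $x_0$.
\end{proof}

\subsection{Recovering the Metric up to a Factor}

Let $v=v^o$ be the chart of Proposition~\ref{prop:chart}, translated so that $v_o=0$. We may then take $T$ to be linear. Peel all columns again with respect to $v$. If the entry $(x,y)$ is assigned $\lambda$, put $b^o(x,y)=\nabla\lambda$.

Call a clean entry in a flat column \emph{accurate at $o$} if it satisfies the conclusion of Lemma~\ref{lem:peel}. Each flat column has at most $2\beta|\C|$ clean entries that are not accurate, and accurate entries satisfy
\begin{equation}\label{eq:accurate}
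T^\top b^o(x,y)=\nabla\ell_y+O(\eps).
\end{equation}

Write $|b|_Q=\ip{Qb}{b}^{1/2}$. A \emph{calibration} consists of a symmetric matrix $Q$, with entries in $\eps\Z$ and eigenvalues in $[1/C_5,C_5]$, together with a set $\Psi_j\subset\eps\Z$ of at most $C_6$ numbers for each integer $j$. It \emph{explains} an assigned entry if $|b^o(x,y)|_Q$ is within $C_7\eps$ of an element of $\Psi_j$, where $j=\lfloor Z(x,y)\rfloor$.

Choose a calibration that explains as many entries as possible, and let $Q_o$ be its matrix. This takes polynomial time, because for fixed $Q$ the sets $\Psi_j$ can be optimized separately.

\begin{proposition}\label{prop:conformal}
There is a number $c_o\in[c,C]$ with $Q_o=c_o^2\,TT^\top+O(\eps)$.
\end{proposition}

\begin{proof}
Call an entry \emph{good} if it is accurate and its column is regular. With respect to $\pi\times\nu$, the good entries have measure at least $3\eta+\gamma-3\beta$. All other entries together have measure at most $\eta+3\beta$.

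We first show that some calibration explains every good entry. Let $Q$ be a rounding of $TT^\top$. By \eqref{eq:accurate} and (F1), a good entry satisfies
\[
|b^o(x,y)|_Q=|F'(t_y)|+O(\eps),\qquad Z(x,y)=F(t_y)/h+O(1).
\]
By (A2), there is a constant $r_1>0$ such that $|F(t')-F(t)|\ge|t'-t|/(2A(a))$ whenever $t\in J_a$ and $|t'-t|\le r_1$. Cut $[0,1]$ into $\lceil1/r_1\rceil$ equal pieces. If two good entries have the same $j$, and their distances $t_y$ lie in the same piece, then these distances differ by $O(h)$. By \eqref{eq:Fprime}, their values $F'(t_y)$ differ by $O(\eps)$. So one element of $\Psi_j$ for each piece suffices.

It follows that the optimal calibration explains a set of good entries of measure at least $\gamma-6\beta\ge\gamma/2$. These entries meet at least $\gamma N/2$ columns. Choose one of them in each such column. Record the $h$-interval $I$ that contains $t_y$, and the number $\psi\in\Psi_j$ that explains the entry. Each $I$ allows $O(1)$ values of $j$, and hence of $\psi$. So at least $chN$ columns share the same $I$ and $\psi$. For these columns,
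\[
|F'(t_y)|\;|T^{-\top}e_o(y)|_{Q_o}=\psi+O(\eps).
\]
The factor $|F'(t_y)|$ is bounded below, and by \eqref{eq:Fprime} it is constant up to $O(\eps)$. Hence $|T^{-\top}e_o(y)|_{Q_o}=c_o+O(\eps)$ for some $c_o\in[c,C]$.

Put $H=T^{-1}Q_oT^{-\top}-c_o^2\,\mathrm{Id}$. Then $\ip{He_o(y)}{e_o(y)}=O(\eps)$ on these $chN$ columns. By (S3), with $s$ a small constant, one of them has $|\ip{He_o(y)}{e_o(y)}|\ge s\|H\|$. So $\|H\|=O(\eps)$.
\end{proof}

For each assigned entry put $g^o(x,y)=|b^o(x,y)|_{Q_o}$. By \eqref{eq:accurate} and Proposition~\ref{prop:conformal},
\begin{equation}\label{eq:g}
g^o(x,y)=c_o\,|\nabla\ell_y|+O(\eps)\qquad\text{if $(x,y)$ is accurate at $o$.}
\end{equation}

\subsection{Matching the Factors}

Carry out the preceding steps for every $o\in X$. Fix a base point $o_*\in X$, and write $c_*=c_{o_*}$.

\begin{proposition}\label{prop:scale}
In polynomial time we can compute numbers $\hat c_o=c_o/c_*+O(\eps)$ for all $o\in X$.
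\end{proposition}

\begin{proof}
Build a set $P\subset X$ by repeatedly adding a point that lies in none of the clusters of the points already chosen. By Lemma~\ref{lem:cluster}, $P$ is $h$-separated. So $\sum_{q\in P}|\C(q)|\le C_1N$ by \eqref{eq:overlap}. For each $y\in X$ fix $q(y)\in P$ with $y\in\C(q(y))$. For $x\in\C(o)$ and $y\in\Gamma(x)$ put
\[
\kappa^o(x,y)=\frac{g^o(x,y)}{g^{q(y)}(y,x)},
\]
provided that both terms are defined and positive.

Call $(x,y)$ \emph{reliable for $o$} if $y$ is regular for both $o$ and $x$, the entry $(x,y)$ is accurate at $o$, and the entry $(y,x)$ is accurate at $q(y)$. In that case, \eqref{eq:g} and (F1) show that the numerator is $c_o|F'(d(o,y))|+O(\eps)$. By \eqref{eq:g} and (F2), the denominator is $c_{q(y)}|F'(d(x,y))|+O(\eps)$. The two derivatives are bounded away from zero, and by \eqref{eq:Fprime} they differ by $O(\eps)$. Therefore
\begin{equation}\label{eq:kappa}
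\kappa^o(x,y)=c_o/c_{q(y)}+O(\eps).
\end{equation}

We next bound the density in $\C(o)\times X$ of the clean entries that are not reliable. The two regularity conditions fail on density at most $2\beta$. Among the remaining clean entries, accuracy at $o$ fails on density at most $2\beta$. For the last condition, fix $x$. If $y$ is regular for $x$, then the column $x$ is flat at $q(y)$, by (F2). For each $q\in P$ at which it is flat, it has at most $2\beta|\C(q)|$ clean entries that are not accurate. This excludes at most $2C_1\beta N$ points $y$. The total density is at most $(4+2C_1)\beta\le\gamma/8$.

Now let $o,o'\in X$. Each triple $(x,x',y)\in\C(o)\times\C(o')\times X$ casts a vote for the number $\kappa^o(x,y)/\kappa^{o'}(x',y)$, if this is defined. If both entries are reliable, then by \eqref{eq:kappa} the vote is within $C_8\eps$ of $c_o/c_{o'}$. The other votes have density at most $2\eta+\gamma/4$.

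Join $o$ to $o'$ if some closed interval of length $2C_8\eps$ receives votes of density at least $2\eta+\gamma/2$. Such an interval contains a reliable vote, so its midpoint is $c_o/c_{o'}+O(\eps)$. If $d(o,o')\le r_0/2$, then by (B1) the reliable votes have density at least $4\eta+\gamma-2\eta-\gamma/4$, so $o$ and $o'$ are joined. Since $X$ is $\delta$-dense, the resulting graph has diameter $O(1/r_0)$. Multiply the estimated ratios along a shortest path from $o$ to $o_*$.
\end{proof}

\subsection{Recovering True Distances}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For $x\in\C(o)$, Proposition~\ref{prop:conformal} gives $|v^o_x|_{Q_o^{-1}}=|u_x|/c_o+O(\eps)$. Also $h|u_x|=d(o,x)$. Give the directed edge from $o$ to $x$ the length
\[
h\,\hat c_o\,|v^o_x|_{Q_o^{-1}}+C_9\delta.
\]
For $C_9$ large, this length lies between $d(o,x)/c_*$ and $d(o,x)/c_*+2C_9\delta$. Let $\tilde d$ be the resulting shortest-path distance. The triangle inequality gives $\tilde d\ge d/c_*$.

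For the upper bound, cut a minimizing geodesic between two sample points into $O(1/h)$ arcs of length at most $h/2$. Move each interior division point to a sample point within distance $\delta$. Consecutive points are then within distance $h$, so they are joined by edges. This gives $\tilde d\le d/c_*+O(\delta/h)=d/c_*+O(\eps)$. Finally, $\diam X\ge1-2\delta$, so $\tilde d/\max\tilde d=d+O(\eps)$.
\end{proof}

\section{Random Noise}\label{sec:noise}

We now prove Theorem~\ref{thm:main}. Condition on $X$ and $G$, and assume that (S1)--(S3) hold.

Suppose first that $\sigma\le\delta$. For $C_0$ large, each edge has $|\xi|>C_0\delta$ with probability at most $\gamma/16$. By Hoeffding's inequality, with probability at least $1-\theta/2$ every point lies on at most $\gamma N/8$ such edges. Theorem~\ref{thm:det} then applies to $D=d'$, with $\eta+\gamma/8$ and $\gamma/2$ in place of $\eta$ and $\gamma$.

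For the rest of the section $\sigma>\delta$, so that $\eta\le\delta^3$. We may assume that $\sqrt{\log(N/\theta)/N}$ is at most a small multiple of $\delta^{n+1}$, which is at most $\delta^3$. Each of the three probabilistic bounds below then fails with probability at most $\theta/6$.

\subsection{Coarse Weights}

For a matrix $H$ indexed by $X\times X$, let $H_G$ be the matrix that equals $H$ on the edges of $G$ and vanishes elsewhere. Write $\|H\|_1=N^{-2}\sum|H(x,y)|$. We use $\|H\|$, $\|H\|_F$ and $\|H\|_*$ for the operator, Frobenius and nuclear norms.

Clip the observations to $[-\delta^{-1/4},\delta^{-1/4}]$ and extend them by zero. Write the result as
\[
\bar D=W_G+\xi+E,
\]
where $\xi$ and $E$ are symmetric and supported on $G$. Put $\xi^+=|\xi|\mathbf 1\{|\xi|>\delta^{-1/4}/2\}$. Then $|E|\le\xi^+$ on the edges that were not overwritten, and $|E|\le2\delta^{-1/4}+\xi^+$ on the others. The variables $\xi^+$ have mean at most $\delta^3$ and bounded subgaussian norm. Hoeffding's inequality and the norm bound for symmetric subgaussian matrices \cite[Theorem 2.6.2 and Corollary 4.4.8]{Ver} give
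\begin{equation}\label{eq:norms}
\max_x\sum_y|E(x,y)|\le3\delta^{11/4}N,\qquad\|\xi\|\le C\sqrt{N+\log(1/\theta)}\le\delta^{n+1}N.
\end{equation}
Since $E$ is symmetric, the first bound also bounds $\|E\|$.

We will choose small constants $a'$, $r$ and $\iota$, in that order, with $r\le r_0$ and $\iota\le r/8$. Rounding the points of $X$ to a fixed finite net of $\M$ approximates $W$ entrywise, to within $\iota^2$, by a matrix of bounded rank with bounded entries. Its nuclear norm is at most $\Upsilon N$ for a constant $\Upsilon=\Upsilon(\iota)$. Let $\hat W$ and $W^\circ$ be the Frobenius projections of $\bar D$ and $W_G$ onto the compact convex set
\[
\{H_G:\|H\|_*\le\Upsilon N\}.
\]
The matrix $\hat W$ can be computed, to any inverse polynomial accuracy, by semidefinite programming. The matrix $W^\circ$ does not depend on the noise or on the adversary, and $\|W^\circ-W_G\|_1\le\iota^2$. The variational inequalities for the two projections give
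\[
\|\hat W-W^\circ\|_F^2\le\ip{\xi+E}{\hat W-W^\circ}\le2\Upsilon N\|\xi+E\|.
\]
The second inequality uses the fact that $\xi+E$ is supported on $G$. By \eqref{eq:norms}, $\|\hat W-W^\circ\|_1=O(\delta^{11/8})$.

Call two points \emph{comparable} if they have at least $(\alpha+\gamma)N$ common neighbors. For comparable $y,y'$ define
\[
w_H(y,y')=\Big(1-\frac1{rN}\sum_{z\in\Gamma(y)\cap\Gamma(y')}|H(y,z)-H(y',z)|\Big)_+,
\]
and put $w_H(y,y')=0$ otherwise. Write $\hat w=w_{\hat W}$ and $w=w_{W^\circ}$. Then
\begin{equation}\label{eq:stable}
\|\hat w-w\|_1\le\tfrac2r\|\hat W-W^\circ\|_1=O(\delta^{11/8}).
\end{equation}
Call $y$ \emph{typical} if row $y$ of $|W^\circ-W_G|$ has mean at most $\iota$. All but $\iota N$ points are typical. For typical $y,y'$ we have
\begin{equation}\label{eq:weights}
d(y,y')\le\frac r{4\Lambda}\ \Longrightarrow\ w(y,y')\ge\frac12,\qquad\quad w(y,y')>0\ \Longrightarrow\ d(y,y')\le\frac{4r}{\gamma s_0}.
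\end{equation}
The first implication follows from (B1) and the Lipschitz bound on $F$. For the second, (S2) provides at least $\gamma N/2$ common neighbors $z$ with $|W(y,z)-W(y',z)|\ge s_0d(y,y')$.

\subsection{A Proximity Sensor}

For comparable $x,x'$, put $\Gamma=\Gamma(x)\cap\Gamma(x')$ and
\[
\varrho(x,x')=\frac1{N^2}\sum_{y\in X}\Big|\sum_{y'\in\Gamma}\hat w(y,y')\big(\bar D(x,y')-\bar D(x',y')\big)\Big|.
\]

\begin{proposition}\label{prop:sensor}
For suitable $a',r,\iota$, all comparable pairs satisfy
\[
c\,d(x,x')-C\delta^{9/8}\le\varrho(x,x')\le\Lambda\,d(x,x')+C\delta^{9/8}.
\]
\end{proposition}

\begin{proof}
Let $\Delta=d(x,x')$, which we may take to be positive, and let $f=W(x,\cdot)-W(x',\cdot)$. By \eqref{eq:stable} and the clipping, replacing $\hat w$ by $w$ changes $\varrho$ by $O(\delta^{9/8})$. By \eqref{eq:norms}, removing $E$ then changes it by $O(\delta^{11/4})$. Since $w$ is deterministic, Hoeffding's inequality and a union bound over $(x,x',y)$ show that removing $\xi$ changes it by $O(\delta^3)$. So it suffices to prove $c\Delta\le\varrho^\circ\le\Lambda\Delta$, where
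\[
\varrho^\circ=\frac1{N^2}\sum_y\Big|\sum_{y'\in\Gamma}w(y,y')f(y')\Big|.
\]
The upper bound holds because $|f|\le\Lambda\Delta$.

In the rest of this proof, ``regular'' means $a'$-regular for $x$. We claim that if $r$ is small in terms of $a'$, then
\begin{equation}\label{eq:osc}
|f(y)-f(y')|\le s_0\Delta/2\qquad\text{for regular $y,y'$ with }d(y,y')\le4r/(\gamma s_0).
\end{equation}
Indeed, for $\Delta\le1/\Lambda$, parts (a) and (c) of Lemma~\ref{lem:lin} bound the left side by $O_{a'}(\Delta\,\omega(\Delta)+\Delta\,\omega(\sqrt r))$. This proves \eqref{eq:osc} when $\Delta$ is below a constant $\Delta_0(a')$. For $\Delta\ge\Delta_0$, use the fact that $f$ is $2\Lambda$-Lipschitz and decrease $r$.

Let $Y$ be the set of typical regular $y\in\Gamma$ with $|f(y)|\ge s_0\Delta$. By (S2), $\nu(Y)\ge\gamma/2$ when $a'$ and $\iota$ are small. We have
\[
N^2\varrho^\circ\ge\sum_{y\in Y}\sum_{y'\in\Gamma}w(y,y')\,f(y')\sgn f(y).
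\]
By \eqref{eq:weights} and \eqref{eq:osc}, the terms in which $y'$ is typical and regular are nonnegative. Those with $y'\in Y$ and $d(y,y')\le r/(4\Lambda)$ are at least $s_0\Delta/4$. There are at least $cr^nN^2$ of the latter, by the Cauchy--Schwarz inequality applied to a partition of $\M$ into $Cr^{-n}$ cells of diameter at most $r/(4\Lambda)$.

Every remaining term is at least $-\Lambda\Delta$. At most $\iota N^2$ of them have $y'$ atypical. By (S1), (S2) and \eqref{eq:weights}, at most $Ca'r^nN^2$ nonzero terms have $y'$ typical and irregular. Hence
\[
\varrho^\circ\ge(cr^n-Ca'r^n-C\iota)\,\Delta,
\]
where $c$ and $C$ do not depend on $a',r,\iota$. Choose $a'$ small, then $r$, then $\iota$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\C'(x)$ be the set of $x'$ that are comparable with $x$ and have $\varrho(x,x')\le2\Lambda\delta$. By Proposition~\ref{prop:sensor} and (S1),
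\begin{equation}\label{eq:fine}
X\cap B(x,\delta)\subset\C'(x)\subset B(x,C\delta),\qquad c\delta^nN\le|\C'(x)|\le C\delta^nN.
\end{equation}
Let $b>0$ be a small constant. Join distinct points $x,y$ in a new graph $G'$ if at least a fraction $b$ of the pairs in $\C'(x)\times\C'(y)$ are edges of $G$. Let $D(x,y)$ be the average of $\bar D$ over those edges. We check the hypotheses of Theorem~\ref{thm:det} for $G'$ and $D$.

\emph{Common neighbors.} Let $d(x,x')\le r_0/2$. Let $Y$ be the set of points that are common $G$-neighbors of at least a fraction $\gamma/4$ of the pairs in $\C'(x)\times\C'(x')$. Averaging (B1) over these pairs gives $\nu(Y)\ge\alpha+3\gamma/4$.

Partition $\M$ into $C\delta^{-n}$ cells of diameter at most $\delta$. Discard from $Y$ the cells that contain fewer than $b'\delta^nN$ of its points. For a small constant $b'$, this removes at most $\gamma N/8$ points. If $y$ remains, then $\C'(y)$ contains at least $b'\delta^nN$ points of $Y$. Each of them is adjacent to at least a fraction $\gamma/4$ of $\C'(x)$, and likewise of $\C'(x')$. So for $b$ small, $y$ is a common $G'$-neighbor of $x$ and $x'$, unless it equals one of them. This gives at least $(\alpha+\gamma/2)N$ common neighbors.

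\emph{Errors.} We average the three terms of $\bar D$ separately. By \eqref{eq:fine}, the average of $W$ is $W(x,y)+O(\delta)$. By \eqref{eq:norms}, the average of $\xi$ has absolute value at most
\[
\frac{\|\xi\|}{b\sqrt{|\C'(x)|\,|\C'(y)|}}=O(\delta).
\]
This bound holds although the clusters depend on $\xi$. By \eqref{eq:fine} and (S1), every $z\in X$ satisfies $\sum_{y:z\in\C'(y)}|\C'(y)|^{-1}\le C$. So for fixed $x$, the absolute values of the averages of $E$, summed over $y$, total $O(\delta^{11/4}N)$. At most $\gamma N/16$ of them exceed $\delta$.

Thus Theorem~\ref{thm:det} applies to $G'$ and $D$, with $\gamma/16$, $\gamma/4$ and $r_0/2$ in place of $\eta$, $\gamma$ and $r_0$. Since $1/h\le N$, the running time is polynomial in $N$. \qed

\section{Links, Sharpness and Rigidity}\label{sec:links}

\subsection{Proof of Theorem~\ref{thm:links}}

We first treat nearby pairs. Let $x'=\exp_xu$ and $\Delta=|u|\le1/\Lambda$. By \eqref{eq:polar}, all $y$ outside a set of measure $Ca$ are $a$-regular for $x$ and have $|\ip{e_x(y)}{u}|\ge a\Delta$. For these $y$, Lemma~\ref{lem:lin}(a) gives
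\[
|W(x,y)-W(x',y)|\ge\big(a/A(a)-O_a(\omega(\Delta))\big)\Delta.
\]
So for each $\alpha>0$ there are $\Delta_0,s_0>0$ such that (A3) holds whenever $d(x,x')\le\Delta_0$. It remains to treat the pairs with $d(x,x')\ge\Delta_0$.

For (a), it suffices to consider $F(t)=t$. The function $f=d(x,\cdot)-d(x',\cdot)$ is nondecreasing along minimizing geodesics from $x$. At almost every $y$, its derivative in that direction is $1-\cos\varphi$, where $\varphi$ is the angle in \eqref{eq:hinge}. If $|f(y)|\le s\le\Delta_0/2$, then $\varphi\ge c\Delta_0$. So almost every such geodesic spends time at most $Cs/\Delta_0^2$ in the set $\{|f|\le s\}$. By \eqref{eq:polar}, this set has measure at most $Cs/\Delta_0^2$. This proves (a).

For (b) and (c), note that the function
\[
(x,x',s)\mapsto\mu\{y:|W(x,y)-W(x',y)|\le s\}
\]
is upper semicontinuous. Put $\Omega(x,x')=\{y:W(x,y)=W(x',y)\}$. By compactness, $\mu(\Omega(x,x'))$ attains a maximum $\alpha^*$ over the pairs with $d(x,x')\ge\Delta_0$. Moreover, for each $\alpha>\alpha^*$, (A3) holds on these pairs with some $s_0>0$. So we must show that $\alpha^*=0$ in case (b), and that $\alpha^*=1$ forces the exception in (c).

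Fix $x\ne x'$. At almost every $y\in\Omega(x,x')$, both distance functions are smooth, and $F'$ exists and is nonzero at both distances. Here we use \eqref{eq:polar} to discard null sets of radii. Also, the gradient of a Lipschitz function vanishes almost everywhere on its zero set. Hence, almost everywhere on $\Omega(x,x')$,
\[
F'(d(x,y))\,\nabla_yd(x,y)=F'(d(x',y))\,\nabla_yd(x',y).
\]
So the two unit gradients are equal or opposite.

If they are equal, one of $x,x'$ lies in the interior of a minimizing geodesic from $y$ to the other. Then the minimizing geodesic between $x$ and $x'$ is unique, and $y$ lies on its extension. Since $n\ge2$, such $y$ form a null set. If the gradients are opposite, the geodesic from $x$ through $y$ continues to $x'$. When $\M$ is non-focusing, such $y$ also form a null set. This proves (b).

Finally, suppose that $\mu(\Omega(x,x'))=1$. Then the Lipschitz function $d(x,\cdot)+d(x',\cdot)$ has zero gradient almost everywhere. So it is constant, equal to $d(x,x')$. For any $y,z$,
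\[
2d(y,z)\le d(y,x)+d(x,z)+d(y,x')+d(x',z)=2d(x,x').
\]
Hence $d(x,x')=1$. The set $\Omega(x,x')$ is closed and dense, so it is all of $\M$, and therefore $F(t)=F(1-t)$ for all $t$. Every point lies on a minimizing geodesic from $x$ to $x'$. Applying this to the points near $x$, we see that every unit-speed geodesic from $x$ minimizes until time $1$, when it reaches $x'$. So $\exp_x$ identifies $\M$ with the closed unit ball with its boundary collapsed to a point. This space is a sphere. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $\Sigma$ be a cubical flat $(n-1)$-torus of small diameter $w$. Glue the two ends of $[0,1]\times\Sigma$ by the identity to obtain $\M_1$, and by the reflection in one coordinate to obtain $\M_2$. For $n=2$ these are a torus and a Klein bottle. Use one uniform sample of $[0,1)\times\Sigma$ for both. After each manifold is rescaled to diameter $1$, its original distance is a linear link applied to the new one.

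Call a pair $(s,z),(s',z')$ \emph{disputed} if $|s-s'|>\frac12-w$. An undisputed pair has the same distance in both manifolds. Indeed, the direct path has length at most $\frac12$, while a path that goes around through the glued ends has length at least $\frac12+w$. The points disputed with a given point have measure at most $\frac12+w$.

Observe every undisputed pair correctly. Observe each disputed pair independently with probability $p$, and let a fair coin decide whether its distance in $\M_1$ or in $\M_2$ is reported. Relative to either manifold, the expected fraction of incorrect observations at a point is at most $\frac p2(\frac12+w)$. This is zero if $p=0$, and is less than $\eta$ if $p<4\eta$ and $w$ is small. The expected fraction of missing observations at a point is at most $(1-p)(\frac12+w)$. So the expected fraction of common neighbors of two points is at least $p-2w$. For $w$ small, Hoeffding's inequality gives all the stated counts. The undisputed pairs alone form a connected graph once the sample is dense enough.

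Finally, let $z\in\Sigma$ be moved by the reflection. Two sample points near $(0,z)$ and $(1,z)$ are arbitrarily close in $\M_1$, and are a fixed distance apart in $\M_2$. \qed

\begin{remark}\label{rem:limits}
Two further restrictions in Theorem~\ref{thm:main} are necessary.

First, the error cannot tend to zero when $\sigma\eta>0$ is fixed. Take two flat metrics of diameter $1$ on a torus whose distance functions differ by $c\sigma\eta$ in the supremum norm, and add Gaussian noise of size $\sigma$. For $c$ small, the two observations on each edge can be coupled so that they differ with probability at most $\eta/2$. With high probability, the adversary can then turn one data set into the other.

Second, the theorem does not extend to geodesic spaces. Take two norms on $\R^2$ that differ only inside a narrow double cone. They induce non-proportional geodesic metrics on $\R^2/\Z^2$, which agree on all but an arbitrarily small fraction of the pairs at each point. The step that fails is Proposition~\ref{prop:conformal}, which uses the fact that the unit spheres are quadrics.
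\end{remark}

\subsection{Proof of Corollary~\ref{cor:rigid}}

Sample $x_1,\dots,x_N$ from $\mu_1$, so that the points $\Phi x_i$ are a sample from $\mu_2$. Let $G$ consist of the pairs whose distance is preserved, and report that distance. With probability tending to $1$, all degrees are at least $(1+\gamma)N/2$, so any two points have at least $\gamma N$ common neighbors.

After rescaling, both manifolds satisfy the hypotheses of Theorem~\ref{thm:main}, with linear links, $\sigma=\eta=0$, and a common set of parameters. The algorithm receives the same input in both cases. Letting $N\to\infty$, we obtain
\[
d_1(x_1,x_2)/\diam\M_1=d_2(\Phi x_1,\Phi x_2)/\diam\M_2\qquad\text{almost surely.}
\]
The numerators are equal and nonzero with positive probability, so the diameters are equal.

Now take an infinite i.i.d.\ sequence. Almost surely, $x_i\mapsto\Phi x_i$ is a distance-preserving map between dense sets, and so extends to an isometry $\Psi$. By Fubini's theorem, for almost every $x$ the points $\Phi x$ and $\Psi x$ have the same distance to every $\Phi x_i$. Hence they coincide. The identity map of $[0,1)\times\Sigma$ in the preceding proof shows that $\frac12$ cannot be lowered. \qed

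\section{Conclusion and Discussion}\label{sec:disc}

The distances of a Riemannian manifold are highly redundant. The metric at a point is a quadratic form, so any positive fraction of the directions determines it. The identity \eqref{eq:eikonal} then carries a unit of length from one point to another without knowledge of the link. As a result, the pattern of observations matters only through a count of common neighbors, and monotonicity of the link matters only where geodesics refocus.

\subsection{Open Questions}
\begin{enumerate}
\item We have not optimized the exponents or the running time. Can the rates of \cite{HJM26a} be reached for every pattern satisfying (B1)? What is the correct power of $\sigma\eta$?
\item Condition (B1) makes $G$ dense. What replaces it for sparse graphs?
\item Can the link be allowed to have flat pieces or jumps?
\item Does the theorem extend to manifolds with boundary when all observers lie on the boundary?
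\end{enumerate}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Property (S1) follows from \eqref{eq:polar} and the multiplicative Chernoff bound. Apply that bound to the balls of dyadic radius at least $\delta/4$ centered at the points of a $\delta/4$-net.

For (S2) and (S3), condition on $x$, or on $x$ and $x'$. Since $n\ge2$, we have $N\ge K'\delta^{-2}\log(N/\theta)$. So by Hoeffding's inequality we may assume $\nu(\Omega)\le\mu(\Omega)+\delta$ for any prescribed family of $N^{O(1)}$ sets $\Omega$, each determined by at most two sample points. This gives (S2).

For (S3), let $\|H\|=1$. Each line parallel to an eigenvector with eigenvalue $\pm1$ meets the set $\{z:|\ip{Hz}{z}|<s\}$ in length $O(\sqrt s)$. So this set has volume $O(\sqrt s)$ inside the unit ball. It contains the segment from the origin to each of its points, so it also meets the unit sphere in measure $O(\sqrt s)$. By \eqref{eq:polar}, the set in (S3) has $\mu$-measure $O(\sqrt s\,h)$.

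Apply the Hoeffding bound with $H$ in a $\delta$-net of the operators of norm one and with $s\in\delta\Z\cap(0,3]$. Since $\delta\le\eps^2\le s$, passing to these nets increases $s$ by at most a factor of $3$. Since $\delta=\eps h\le\sqrt s\,h$, the additive error is absorbed.
\end{proof}

\begin{proof}[Proof of the first claim in Remark~\ref{rem:modulus}]
For almost every $t$, the quantity
\[
\phi(t,s)=\sup_{0<|t'-t|\le s}\frac{|F(t')-F(t)-F'(t)(t'-t)|}{|t'-t|}
\]
is at most $2\Lambda$ and tends to $0$ with $s$. Choose $s_j\downarrow0$ such that the set $\Omega_j=\{t:\phi(t,s_j)>2^{-j}\}$ has length at most $2^{-j}$. Put
\[
\omega(s)=s+\sum_{j\ge1}2^{-j}\min\{1,s/s_{j+1}\}.
\]
This is a modulus. If $t\notin\bigcup_{j\ge j_0}\Omega_j$, then $\phi(t,s)\le\omega(s)$ for $s\le s_{j_0}$, and $\phi(t,s)\le2\Lambda\,\omega(s)/s_{j_0}$ for larger $s$. Given $a$, take $j_0$ large. Then remove also the set where $|F'|<1/A(a)$, which is small when $A(a)$ is large.
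\end{proof}

\begin{thebibliography}{FILLN25}

\bibitem[AD19]{AD} E.~Araya Valdivia and Y.~De Castro. Latent distance estimation for random geometric graphs. \emph{Advances in Neural Information Processing Systems} 32, 2019.

\bibitem[AKK99]{AKK} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.} 58:193--210, 1999.

\bibitem[DW25]{DW} T.~Deng and T.~Wang. Robust multi-dimensional scaling via accelerated alternating projections. arXiv:2501.02208, 2025.

\bibitem[EMP22]{EMP} R.~Eldan, D.~Mikulincer, and H.~Pieters. Community detection and percolation of information in a geometric setting. \emph{Combin. Probab. Comput.} 31:1048--1069, 2022.

\bibitem[FB81]{FB} M.~Fischler and R.~Bolles. Random sample consensus. \emph{Comm. ACM} 24:381--395, 1981.

\bibitem[FILLN25]{FILLN} C.~Fefferman, S.~Ivanov, M.~Lassas, J.~Lu, and H.~Narayanan. Reconstruction and interpolation of manifolds II: Inverse problems with partial data for distances observations and for the heat kernel. \emph{Amer. J. Math.} 147:1331--1382, 2025.

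\bibitem[FILN20]{FILN} C.~Fefferman, S.~Ivanov, M.~Lassas, and H.~Narayanan. Reconstruction of a Riemannian manifold from noisy intrinsic distances. \emph{SIAM J. Math. Data Sci.} 2:770--808, 2020.

\bibitem[FMR25]{FMR} C.~Fefferman, J.~Marty, and K.~Ren. Recovering geodesic distances from noisy observations. Preprint; first posted as arXiv:2511.13025, 2025.

\bibitem[HJM24]{HJM24} H.~Huang, P.~Jiradilok, and E.~Mossel. Reconstructing the geometry of random geometric graphs. \emph{Conference on Learning Theory}, 2024.

\bibitem[HJM25]{HJM25} H.~Huang, P.~Jiradilok, and E.~Mossel. Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434, 2025.

\bibitem[HJM26a]{HJM26a} H.~Huang, P.~Jiradilok, and E.~Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432, 2026.

\bibitem[HJM26b]{HJM26b} H.~Huang, P.~Jiradilok, and E.~Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301, 2026.

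\bibitem[Iva20]{Iva} S.~Ivanov. Distance difference representations of Riemannian manifolds. \emph{Geom. Dedicata} 207, 2020. Statement numbers refer to arXiv:1806.05257.

\bibitem[KKL01]{KKL} A.~Katchalov, Y.~Kurylev, and M.~Lassas. \emph{Inverse Boundary Spectral Problems}. Chapman \& Hall/CRC, 2001.

\bibitem[KTC24]{KTC} C.~Kundu, A.~Tasissa, and H.~Cai. Structured sampling for robust Euclidean distance geometry. arXiv:2412.10664, 2024.

\bibitem[LS22]{LS} G.~Lerman and Y.~Shi. Robust group synchronization via cycle-edge message passing. \emph{Found. Comput. Math.} 22, 2022.

\bibitem[TSL00]{TSL} J.~Tenenbaum, V.~de Silva, and J.~Langford. A global geometric framework for nonlinear dimensionality reduction. \emph{Science} 290:2319--2323, 2000.

\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[ZG26]{ZG} J.~Zaliaduonis and S.~Gatidis. A probabilistic generalization of the Mazur--Ulam theorem. arXiv:2601.03900, 2026.

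\end{thebibliography}
\end{document}
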